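\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ec}{\mathcal E}
\newcommand{\TT}{\mathbb T}
\newcommand{\DD}{\mathbb D}
\newcommand{\CC}{\mathbb C}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Order Bounds for Hankel Nuclear Norm Minimization of Scalar Systems:\\ A Guarantee under the Hankel-Norm Criterion, and None under $H_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nuclear norm heuristic for model order reduction replaces the order of a system by the sum of its Hankel singular values. We ask how the order that it returns compares with the best possible order, for stable scalar discrete-time systems. Suppose that the Hankel matrix is infinite, that fit is measured in the Hankel norm, and that some model of order $k\ge1$ meets half the tolerance. We prove that every solution then has order at most $\exp(Ck\log^2(2k))$, with $C$ absolute, regardless of the poles and the order of the given system. Order $\exp(ck)$ does occur, so the exponent is sharp up to the logarithmic factor. Under the $H_2$ criterion no function of $k$ bounds the order: for suitable stable systems of order four and suitable tolerances, the unique solution has arbitrarily high order, and with a $p\times p$ Hankel matrix it has rank proportional to $p$. Under the $H_\infty$ criterion, a second-order system can have solutions of infinite order.
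\end{abstract}

\section{Introduction}

Many problems in system identification, realization and model order reduction ask for a Hankel matrix of low rank. A standard way to make them convex is to minimize the nuclear norm $\norm{\cdot}_*$, the sum of the singular values, in place of the rank \cite{FHB,FPST}.

Let $g=(g_0,g_1,\dots)$ be a real impulse response and $\Hc(g)=(g_{i+j})_{i,j\ge0}$. The rank of $\Hc(g)$ is the \emph{order} of $g$, and its operator norm $\norm{\Hc(g)}$ is the \emph{Hankel norm}. Given $g_o$ with $\Hc(g_o)$ bounded, and $\lambda>0$, consider
\begin{equation}\label{P}
\underset{g}{\text{minimize}}\ \ \norm{\Hc(g)}_*\qquad\text{subject to}\ \ \norm{\Hc(g-g_o)}\le\lambda .
\end{equation}
Blomberg, Rojas and Wahlberg \cite{BRW} study the version with the $H_2$ criterion $\norm{g-g_o}_2\le\lambda$ and a $p\times p$ Hankel matrix. They bound the changes in the singular values as $\lambda$ varies, so as to locate the places where singular values drop. They name the Hankel-norm and $H_\infty$ criteria as alternatives but do not treat them.

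Searching the regularization path is worthwhile if the path contains low-order models whenever low-order models fit. Existing theory does not say whether it does. Recovery guarantees assume restricted isometries or random inputs \cite{RFP,SOF}, or concern exact completion of sufficiently damped exponentials \cite{DP,UC}; see the review \cite{GU}. For approximation problems, Markovsky \cite{Mar} reports poor numerical performance. We know of no bound on the returned order in terms of the optimal order alone.

This paper shows that the answer depends on the fit criterion.
\begin{itemize}
\item For (\ref{P}), if a model of order $k\ge1$ has error at most $(1-\varepsilon)\lambda$, then every solution has order at most $\exp(CK\log^2K)$, where $K=2k/\varepsilon$ (Theorem \ref{upper}).
\item Exponential growth in $k$ is unavoidable, already for $\varepsilon=1/2$ (Theorem \ref{lower}).
\item For the $H_2$ criterion, including the problem of \cite{BRW}, the heuristic can raise the order from four to an arbitrarily large value (Theorem \ref{h2}). For $H_\infty$, some solutions can have infinite order (Theorem \ref{hinf}).
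\end{itemize}
For compact $\Hc(g_o)$, the least feasible order in (\ref{P}) is the number of singular values of $\Hc(g_o)$ above $\lambda$ \cite{AAK}. For (\ref{P}) itself our result is therefore an analysis of the heuristic, and not a better algorithm. It also covers other convex feasible sets, such as simultaneous fits to several systems. All results concern the exact order; the surplus singular values in our examples are small.

The main step is a nearly logarithmic lower bound, in terms of the rank, on the $L^1$ norm of a subgradient (Theorem \ref{main}). It is analogous to Littlewood's conjecture on exponential sums, proved in \cite{Kon,MPS}, with singular vectors in place of frequencies, but the proof is different. We encode a Hankel operator by a shift-invariant subspace, as Ball and Helton \cite{BH} do. The resulting $SU(2)$-valued functions also occur in nonlinear Fourier analysis \cite{Tsai}, and the associated block Hankel operators occur in \cite{GL}. We also borrow the growing and merging of balls from \cite{Jer,San}.

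\section{Order bounds for solutions of (1)}

In this section we bound a subgradient at the optimum, and then bound the order in terms of that subgradient.

We identify $g$ with $g(z)=\sum g_mz^m$ on the unit disc $\DD$. The mean over the unit circle $\TT$ is written $\oint$, and $\norm{\cdot}_\gamma$ is the norm of $L^\gamma(\TT)$. The Hardy spaces are $H^\gamma$, and $P$ is the projection of $L^2$ onto $H^2$. Thus $\Hc(g)$ maps the conjugated coefficients of $f$ to those of $P(g\bar f)$. Nehari's theorem \cite{Pel} states that $\norm{\Hc(g)}=\min\{\norm\varphi_\infty:P\varphi=g\}$. The letters $c,C$ and the signs $\lesssim,\gtrsim$ refer to positive absolute constants.

\subsection{Subgradients at the optimum}

Let $\Hc(g)$ be nuclear. We call $y(z)=\sum_{i,j}Z_{ij}z^{i+j}$ a \emph{subgradient at $g$} if $Z$ is real symmetric, $\norm Z\le1$ and $\tr Z\Hc(g)=\norm{\Hc(g)}_*$. The coefficients of $y$ are the anti-diagonal sums of $Z$, as in \cite{BRW}. Note that $(1-|z|^2)|y(z)|\le1$.

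\begin{lemma}\label{sub}
Let $g^\sharp$ be stable of order $k$, let $0<r_1\le r_2$, and let $\mathcal C$ be a convex set with
\begin{equation}\label{C}
\{g:\norm{\Hc(g-g^\sharp)}\le r_1\}\subset\mathcal C\subset\{g:\norm{\Hc(g-g^\sharp)}\le r_2\}.
\end{equation}
At every minimizer $g$ of $\norm{\Hc(\cdot)}_*$ over $\mathcal C$ there is a subgradient $y\in H^1$ with $\norm y_1\le kr_2/r_1$.
\end{lemma}
\begin{proof}
The cost is continuous on the Banach space of sequences with nuclear Hankel matrix. Optimality and the Hahn--Banach theorem give a $Z$ as above with $\tr Z\Hc(g'-g)\ge0$ for every such $g'\in\mathcal C$. Take $g'=g^\sharp-r_1h$, with $\Hc(h)$ nuclear and $\norm{\Hc(h)}\le1$. By Weyl's inequality,
\[
r_1\tr Z\Hc(h)\le\norm{\Hc(g^\sharp)}_*-\norm{\Hc(g)}_*\le\sum_{i\le k}\bigl(\sigma_i(\Hc(g^\sharp))-\sigma_i(\Hc(g))\bigr)\le kr_2 .
\]
We may assume $y\ne0$. For $r<1$ put $\varphi(z)=y(rz)/|y(rz)|$, which has real Fourier coefficients, and $h(z)=(P\varphi)(rz)$. Then $\norm{\Hc(h)}\le1$ and $\tr Z\Hc(h)=\oint|y(rz)|$.
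\end{proof}

\subsection{Upper bound on the order}

\begin{theorem}\label{main}
Let $\Hc(g)$ be nuclear and $K\ge2$. If some subgradient $y$ at $g$ lies in $H^1$ and $\norm y_1\le K$, then $g$ has order at most $\exp(CK\log^2K)$.
\end{theorem}
\begin{proof}The proof is in the Appendix.\end{proof}

Together with Lemma \ref{sub}, this gives the guarantee.

\begin{theorem}\label{upper}
Under the assumptions of Lemma \ref{sub}, every minimizer has order at most $\exp(CK\log^2K)$, where $K=\max\{2,kr_2/r_1\}$. In particular, suppose that a model $g^\sharp$ of order $k\ge1$ satisfies $\norm{\Hc(g^\sharp-g_o)}\le(1-\varepsilon)\lambda$, with $0<\varepsilon\le1$. Then (\ref{P}) has a solution, and every solution obeys this bound with $K=2k/\varepsilon$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{sub} and Theorem \ref{main}. The feasible set of (\ref{P}) satisfies (\ref{C}) with $r_1=\varepsilon\lambda$ and $r_2=2\lambda$. It is compact under entrywise convergence, for which the cost is lower semicontinuous, so a solution exists.
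\end{proof}

\subsection{Lower bound on the order}

\begin{theorem}\label{lower}
For every integer $r\ge2$ and every $\lambda>0$ there is a $g_o$, with $\Hc(g_o)$ nuclear, such that the unique solution of (\ref{P}) has order $r$, although some model of order at most $C\log r$ has error at most $\lambda/2$.
\end{theorem}
\begin{proof}
Put $d_i=\max\{0,\min\{1,2-i/r\}\}$ and, for $w=e^{\mathrm i\theta}$ with $|\theta|\le\pi$,
\[
f(w)=\sum_{i\ge0}d_iw^i=\frac{1-A(w)}{1-w},\qquad A(w)=\frac1r\sum_{l=r+1}^{2r}w^l .
\]
For $|\theta|\le1/(2r)$ we have $\re f\gtrsim r$ and $|f'|\lesssim r^2$. Elsewhere $|A|\le1-c$ and $|A'|\lesssim1/|\theta|$, so $|f|\gtrsim1/|\theta|$ and $|f'|\lesssim\theta^{-2}$. Hence $\phi=f/|f|$ satisfies $|d\phi/d\theta|\lesssim\min\{r,1/|\theta|\}$. It follows that $\norm{\phi(\cdot+t)-\phi}_2^2\lesssim\min\{rt^2,t\}$, and
\[
\sum_m|m||\hat\phi(m)|^2\lesssim\int_0^\pi\norm{\phi(\cdot+t)-\phi}_2^2\,\frac{dt}{t^2}\lesssim\log r .
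\]
Thus $\varphi_0=f(z^2)/|f(z^2)|$ satisfies $\norm{\Hc(P\varphi_0)}_F^2\lesssim\log r$.

Choose distinct real $a_1,\dots,a_r$ near $0$. Let $T$ be multiplication on $H^2$ by $B=\prod(z-a_i)/(1-a_iz)$. The contraction $Z=I-TT^T+T\diag(d_{r+i})T^T$ gives
\[
y(z)=\frac{1-B^2}{1-z^2}+B^2\sum_{i\ge0}d_{r+i}z^{2i}.
\]
Let $g=\sum\beta_i/(1-a_iz)$ with all $\beta_i>0$. Then $\Hc(g)$ is positive semidefinite of rank $r$, and $Z$ is the identity on its range. So $y$ is a subgradient at $g$. As the $a_i$ tend to $0$, $y\to f(z^2)$ uniformly on $\TT$. Hence $\varphi=y/|y|$ is smooth and tends uniformly to $\varphi_0$.

Set $g_o=g+\lambda P\varphi$, so that $g$ is feasible. Any feasible $g'$ equals $g_o-\lambda P\varphi_1$ with $\norm{\varphi_1}_\infty\le1$, and
\[
\norm{\Hc(g')}_*\ge\sum y_mg'_m=\norm{\Hc(g)}_*+\lambda\oint\bigl(|y|-\re y\bar\varphi_1\bigr).
\]
The integral is positive unless $\varphi_1=\varphi$, so $g$ is the unique solution. For small $a_i$ and $\beta_i$ we have $\norm{\Hc(g_o)-\lambda\Hc(P\varphi_0)}\le\lambda/4$. Then $\Hc(g_o)$ has at most $16\norm{\Hc(P\varphi_0)}_F^2$ singular values above $\lambda/2$, and \cite{AAK} supplies the required model.
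\end{proof}

\begin{remark}
Taking $\beta_1$ large adds at most one to the last count. The gap therefore also occurs when $\lambda/\norm{\Hc(g_o)}$ is arbitrarily small.
\end{remark}

\section{Other fit criteria}

\subsection{The $H_2$ criterion}

Let $\Hc_p(g)$ be the leading $p\times p$ block of $\Hc(g)$, with $\Hc_\infty=\Hc$. For finite $p$, sequences are truncated to $2p-1$ terms, and the problem of \cite{BRW} is
\begin{equation}\label{P2}
\underset{g}{\text{minimize}}\ \ \norm{\Hc_p(g)}_*\qquad\text{subject to}\ \ \norm{g-g_o}_2\le\lambda .
\end{equation}
We first construct a system of infinite order which becomes rational when a multiple of a subgradient is added.

\begin{lemma}\label{ex}
There are $g,v\in H^2$ with real coefficients of size $O(2^{-m})$, and $c_1,c_2>0$, such that:
\begin{enumerate}
\item[(a)] $g=\text{const}+\int_{1/4}^{1/2}d\mu(a)/(1-az)$, where $\mu$ has a positive continuous density on $(1/4,1/2)$;
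\item[(b)] $\Hc(g)$ has exactly one negative eigenvalue, with eigenvector $v$;
\item[(c)] $g-v^2=c_2/(1-z/4)-c_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Stieltjes inversion,
\[
h(z):=\sqrt{\frac{1-z/2}{1-z/4}}=\sqrt2-\int_{1/4}^{1/2}\frac{d\nu(a)}{1-az},\qquad d\nu=\frac1{\pi a}\sqrt{\frac{1/2-a}{a-1/4}}\,da .
\]
Work in the algebra of absolutely convergent Fourier series with real coefficients, and let $[\cdot]_{>0}$ and $[\cdot]_{\le0}$ select frequencies. For small $\delta>0$, the map $v\mapsto h\,(1-\delta[1/(h\bar v)]_{>0})$ is a contraction of a small ball of analytic functions about $h$. Its fixed point $v$ tends to $h$ as $\delta\to0$. The functions $w=1/\bar v$ and $M=1+\delta[w/h]_{\le0}$ are analytic in $1<|z|\le\infty$, and the fixed point equation reads
\[
v+\delta w=hM .
\]
Put $g=-2\delta P(vw)$. If $F$ has only nonpositive frequencies, then $PF$ is constant and $P(F/(1-az))=F(1/a)/(1-az)$.

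Since $vw=hMw-\delta w^2$, (a) holds with $d\mu=2\delta(Mw)(1/a)\,d\nu$. This is positive for small $\delta$, because $(Mw)(1/a)\to1/h(a)$. By (a), $\Hc(g)$ is a rank-one perturbation of a positive semidefinite matrix. Also $P(g\bar v)=-2\delta P(vw\bar v)=-2\delta v$. This proves (b), and with (a) it gives the decay of the coefficients. Finally, square the fixed point equation, apply $P$ and use $h^2=2-1/(1-z/4)$. This gives (c), with $c_1\to2$ and $c_2\to1$ as $\delta\to0$.
\end{proof}

Put $t=\norm v_2^2/2$ and
\[
g^\rho(z)=\frac t{1-\rho^2z^2}+\frac{c_2}{1-z/4}-c_1 .
\]
For $0<\rho<1$ this is a stable system of order four, with modes $\pm\rho$, $1/4$ and $0$.

\begin{theorem}\label{h2}
For every sufficiently large finite $p$ there are $\rho<1$ and $\lambda>0$ such that, for $g_o=g^\rho$, the solution of (\ref{P2}) is unique and its Hankel matrix has rank at least $cp$. For $p=\infty$ and every $r$, the same holds with rank at least $r$.
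\end{theorem}
\begin{proof}
Let $\pi(g_o)$ be the unique minimizer of $\frac12\norm{x-g_o}_2^2+t\norm{\Hc_p(x)}_*$. It is the unique solution of (\ref{P2}) for $\lambda=\norm{\pi(g_o)-g_o}_2$, and the map $\pi$ is nonexpansive. By Lemma \ref{ex}, $Z=I-vv^T/t$ gives the subgradient $y=1/(1-z^2)-v^2/t$ at $g$, and $g+ty=g^1$.

Let $p$ be finite. Padded with zeros, $\Hc_p(g)$ is within $O(p2^{-p})$ of $\Hc(g)$. For large $p$ it has exactly one negative eigenvalue, with unit eigenvector $v_p=v/\norm v_2+O(p2^{-p})$. The anti-diagonal sums $y_p$ of $I_p-2v_pv_p^T$ form a subgradient of $\norm{\Hc_p(\cdot)}_*$ at $g$. Hence $\pi(g+ty_p)=g$. Since $\norm{g+ty_p-g^1}_2=O(p^22^{-p})$,
\[
\norm{\Hc_p(\pi(g^1))-\Hc_p(g)}=O(p^32^{-p}).
\]
If $f$ is a real polynomial of degree at most $j<p$ with $f(0)=0$, then $f^T\Hc_p(g)f=\int f^2d\mu\ge C^{-j}\norm f_2^2$. To see the inequality, expand $f$ in Legendre polynomials on $[0.3,0.4]$; their coefficients grow at most exponentially in the degree. So $\Hc_p(\pi(g^1))$ has rank at least $cp$. Rank is lower semicontinuous, so this persists for $\rho$ near $1$.

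Let $p=\infty$ and $y_\rho(z)=y(\rho z)$. For the data $g+ty_\rho$, the penalized cost is a constant plus
\[
\tfrac12\norm{x-g}_2^2+t\bigl(\norm{\Hc(x)}_*-\langle y_\rho,x\rangle\bigr).
\]
The bracket is nonnegative, because $y_\rho$ comes from the contraction $(\rho^{i+j}Z_{ij})$. At $x=g$ it tends to $0$ as $\rho\to1$. Hence $\pi(g+ty_\rho)\to g$. Moreover $g+ty_\rho-g^\rho=v(z)^2-v(\rho z)^2\to0$ in $H^2$. Thus $\pi(g^\rho)\to g$, which has infinite order, and the ranks tend to infinity.
\end{proof}

\begin{remark}
For finite $p$, the relative error can be made arbitrarily small at the price of two more states. Use the data $L+z^2g^\rho$ with window $p+1$. As $L\to\infty$, the convex function $x\mapsto\norm{\Hc_{p+1}(L+x)}_*-L$ tends to $x_0+\norm{\Hc_p(x_2,x_3,\dots)}_*$. The penalized solution minus $L$ therefore tends to $-t+z^2\pi(g^\rho)$. Its rank is eventually at least $cp$, while $\lambda$ stays bounded.
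\end{remark}

\subsection{The $H_\infty$ criterion}

\begin{theorem}\label{hinf}
Let $g_o=1/(1-z^2/4)$, which has order two. Some minimizers of $\norm{\Hc(g)}_*$ subject to $\norm{g-g_o}_\infty\le2/3$ have infinite order.
\end{theorem}
\begin{proof}
A feasible $g$ of finite cost has $\norm{\Hc(g)}_*\ge\tr\Hc(g)=(g(1)+g(-1))/2\ge2/3$. Let $g$ be the average of $\frac23(1-b)/(1-bz^2)$ over $|b-1/4|\le\delta$. Then $\Hc(g)$ is positive semidefinite, of infinite rank and of trace $2/3$. The function $|g_o-g|$ equals $2/3$ at $\pm1$ and is stationary there by symmetry. As $\delta\to0$ it tends in $C^2(\TT)$ to $|g_o|/2$, whose only maxima are nondegenerate and lie at $\pm1$. So $g$ is feasible for small $\delta$.
\end{proof}

Here $g_o/2$ is also a minimizer, so this failure is weaker than the one in Theorem \ref{h2}.

\section{Conclusion}

For scalar systems, an infinite Hankel matrix and the Hankel-norm criterion, the order returned by the nuclear norm heuristic is bounded in terms of the order $k$ needed at half the tolerance. The worst case lies between $\exp(ck)$ and $\exp(Ck\log^2k)$ for large $k$. No bound of this kind holds for all solutions under the $H_2$ or $H_\infty$ criteria. We do not know whether the factor $\log^2k$ can be removed.

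\section{Appendix}

We prove Theorem \ref{main}. The plan is to cover the part of $\DD$ where $y$ is large by hyperbolic discs of total radius $O(K\log^2K)$. We then pass through the singular values in decreasing order. Each one adds to an energy, by an amount that is bounded below in terms of the radii. We show that the energy can never reach a certain small threshold.

\subsection{Preliminaries}

Below, $|\cdot|$ is the Euclidean or Frobenius norm, and $dA$ is area, normalized so that $\DD$ has area one. We write
\[
\tilde f=\bar z\bar f,\qquad\Gamma_\varphi f=(I-P)(\varphi f)\ \ (f\in H^2),\qquad e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az}.
\]
Besides the Beurling--Lax theorem and the nontangential maximal theorem in $H^1$, we use the following standard facts \cite{Gar,Pel}.
\begin{enumerate}
\item[(F1)] (Peller) For analytic $f$, $\norm f_\infty+\norm{\Hc(f)}_*\lesssim|f(0)|+|f'(0)|+\int_\DD|f''|\,dA$. Hence $\norm{\Gamma_\chi}_*\lesssim1$ if $\chi$ is a fixed smooth bump rescaled to any arc.
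\item[(F2)] $\norm{\Gamma_{\varphi\psi}}_*\le\norm{\Gamma_\varphi}_*\norm\psi_\infty+\norm\varphi_\infty\norm{\Gamma_\psi}_*$.
\item[(F3)] (Carleson) $\int|f|^2d\nu\lesssim\norm f_2^2\sup_a\int|e_a|^2d\nu$ for $f\in H^2$ and positive measures $\nu$ on $\DD$.
\item[(F4)] If $\xi$ oscillates by at most $\omega$ on arcs of length $w$, then its Poisson mean at radius $1-\delta$ differs from it by $O(\omega+\norm\xi_\infty\delta/w)$.
\end{enumerate}

Since $\tr Z\Hc(g)=\norm{\Hc(g)}_*$, the matrix $Z$ multiplies each eigenvector of $\Hc(g)$ with nonzero eigenvalue by the sign of that eigenvalue. It also preserves the kernel. Take an orthonormal eigenbasis, and multiply by $\mathrm i$ the vectors with negative eigenvalue. This gives an orthonormal basis $(u_j)$ of $H^2$. Let $v_j$ be $Z$ applied to the conjugated coefficients of $u_j$. By Nehari's theorem there is a $G\in L^\infty$ such that
\begin{equation}\label{data}
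\Gamma_Gu_j=\sigma_j\tilde u_j,\qquad\sigma_j\ge0,\qquad\sum\sigma_j<\infty,\qquad y=\sum u_jv_j\ \text{ in }\DD .
\end{equation}
The map $u_j\mapsto v_j$ extends to a contraction. We have $v_j=u_j$ if $\sigma_j>0$, and $v_j\in\ker\Gamma_G$ otherwise. The order of $g$ is the number of positive $\sigma_j$.

For an automorphism $m$ of $\DD$, the map $f\mapsto(f\circ m)\sqrt{m'}$ is unitary on $L^2$ and commutes with $P$ and with $f\mapsto\tilde f$. It preserves all these properties, with $G$ replaced by $G\circ m$ and $y$ by $(y\circ m)m'$. It also preserves $\norm y_1$ and the values of $(1-|z|^2)|y(z)|$. We call this a change of \emph{frame}. Under it the vectors $\Psi_j,\Phi_j$ below transform like $u_j$, the matrix $U$ like $G$, and $Y,F$ like $y$.

\subsection{A block Hankel matrix for each level}

Fix a level $s>0$, and put $\kappa_j=\sigma_j/s$ and $\tau_j=\kappa_j/(1+\kappa_j^2)$. The weights $\tau_j$ select the singular values near $s$, and
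\begin{equation}\label{atan}
\int_{s_0}^\infty\tau_j\,\frac{ds}s=\arctan(\sigma_j/s_0).
\end{equation}
Let $N=\left(\begin{smallmatrix}1&0\\G/s&1\end{smallmatrix}\right)$ and $\mathcal W=NH^2(\CC^2)$. By the Beurling--Lax theorem, $\mathcal W=UH^2(\CC^2)$ with $U$ unitary on $\TT$. The function $\det U^*=\det(U^*N)$ is unimodular and invertible in $H^\infty$, hence constant. We may therefore take $U\in SU(2)$, measurably in $s$. The first row $\Theta$ of $U$ is analytic. Define
\[
\omega_j=\frac{(u_j,\kappa_j\tilde u_j)^T}{\sqrt{1+\kappa_j^2}},\qquad
\omega_j^\perp=\frac{(\kappa_ju_j,-\tilde u_j)^T}{\sqrt{1+\kappa_j^2}},\qquad\Psi_j=U^*\omega_j .
\]
The $\omega_j$ form an orthonormal basis of $\mathcal W\ominus(0\oplus H^2)$, and $\omega_j^\perp\perp\mathcal W$. So the $\Psi_j$ are orthonormal in $H^2(\CC^2)$. Define $\Phi_j$ in the same way from $v_j$; these vectors satisfy Bessel's inequality. Clearly
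\begin{equation}\label{upsi}
|\Psi_j|=|u_j|\ \text{ on }\TT,\qquad u_j=\sqrt{1+\kappa_j^2}\;\Theta\Psi_j\ \text{ in }\DD .
\end{equation}
For $z\in\DD$ put
\[
Y=\sum\Psi_j\Phi_j^T,\qquad F=\sum\tau_j\Psi_j\Psi_j^T,\qquad n_s(z)=(1-|z|^2)\sum\frac{\kappa_j^2}{1+\kappa_j^2}|u_j(z)|^2 .
\]
Finally let $S=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $X^\natural=S\bar XS^T$. Since $S\bar U=US$, the involution $\natural$ commutes with $X\mapsto UXU^T$.

\begin{lemma}\label{level}
The following hold in every frame.
\begin{enumerate}
\item[(a)] The matrix $\sum_j\tau_j\hat\Psi_j(i)\hat\Psi_j(l)^T$ depends only on $i+l$.
\item[(b)] $zY+(zY)^\natural$ is the Poisson integral of $V=U^*\diag(zy,\overline{zy})\bar U$. In particular, $\oint|Y(rz)|\lesssim K\log\frac2{1-r}$.
\item[(c)] If $\Omega=\Omega^\natural$ and $\alpha=\Theta\Omega\Theta^T$, then on $\TT$
\[
\tfrac12\tr(V\Omega^*)=\re(zy\bar\alpha),\qquad\re\tr(z\Psi_j\Psi_j^T\Omega^*)=\re(zu_j^2\bar\alpha).
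\]
\item[(d)] $(1-|z|^2)|Y(z)|\le(1-|z|^2)|y(z)|+C\sqrt{n_s(z)}$.
\item[(e)] The oscillation of $U$ on an arc $J$ is at most $C\sum\min\{\kappa_j,1\}\int_J|u_j|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\diag(1,0)\omega_j=(\omega_j+\kappa_j\omega_j^\perp)/(1+\kappa_j^2)$ and $U^*\omega_j^\perp=-S\tilde\Psi_j$. Also $\diag(1,0)$ annihilates $0\oplus H^2$. Hence the block Hankel operator $\Gamma_{\Theta^*\Theta}$ equals $f\mapsto-\sum\tau_j\langle f,\Psi_j\rangle S\tilde\Psi_j$. Its $(i,l)$ block is $-S$ times the conjugate of the matrix in (a).

(b), (c) Multiplying out, with $zu_j\tilde u_j=|u_j|^2$, gives on $\TT$
\begin{equation}\label{pt}
z\Psi_j\Phi_j^T+(z\Psi_j\Phi_j^T)^\natural=U^*\diag(zu_jv_j,\overline{zu_jv_j})\,\bar U=X_j+X_j^\natural,\qquad X_j=zu_jv_j\Theta^*\bar\Theta .
\end{equation}
The same holds with $\Psi_j,u_j$ in place of $\Phi_j,v_j$. The diagonal of $U\Omega U^T$ is $(\alpha,\bar\alpha)$, so (c) follows.

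For (b) we sum the Fourier coefficients of (\ref{pt}) over $j$. The identity $\sum_j\oint\varphi zu_jv_j=\oint\varphi zy$ holds for trigonometric polynomials $\varphi$. It extends to bounded $\varphi$ with $\Gamma_\varphi$ nuclear. Indeed, the left side is at most $\norm{\Gamma_\varphi}_*$ in modulus, $y\in L^1$, and the Fej\'er means of $\varphi$ converge both boundedly a.e.\ and in this nuclear norm. The component of $(u_j,0)^T$ orthogonal to $\mathcal W$ is $\kappa_j(1+\kappa_j^2)^{-1/2}\omega_j^\perp$, so $\Gamma_{\Theta^*}$ is nuclear. By (F2), the identity applies to the entries of $z^m\Theta^*\bar\Theta$ for all integers $m$. This proves the first claim. The second follows because $Y$ is a Cauchy integral of $V$.

(d) By a change of frame, take $z=0$. The component of $(1,0)^T$ orthogonal to $\mathcal W$ has squared norm $n_s(0)$, and this also equals $\oint|\Theta-\Theta(0)|^2$. Hence $U_0=\oint U$ satisfies $\oint|U-U_0|^2=2n_s(0)$. Now
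\[
\Psi_j(0)=(1+\kappa_j^2)^{-1/2}u_j(0)\Theta(0)^*+\oint(U-U_0)^*\omega_j .
\]
Bessel's inequality gives $\sum|\Psi_j(0)-u_j(0)\Theta(0)^*|^2\lesssim n_s(0)$, and likewise for $\Phi_j,v_j$. By the Cauchy--Schwarz inequality, $Y(0)=y(0)\Theta(0)^*\overline{\Theta(0)}+O(\sqrt{n_s(0)})$.

(e) The operator $UPU^*-P$ has kernel $(U(z)U(w)^*-I)/(1-z\bar w)$. It is also the sum over $j$ of the projection onto $\omega_j$ minus the projection onto $(u_j,0)^T$. Thus $|U(z)-U(w)|\lesssim|z-w|(\varrho(z)+\varrho(w))$ a.e., where $\varrho=\sum\min\{\kappa_j,1\}|u_j|^2\in L^1$. Put $w=ze^{\mathrm it}$, integrate over $z\in J$, divide by $t$ and let $t\to0$. This bounds the essential variation of $U$ on $J$.
\end{proof}

\subsection{Choice of discs}

Hyperbolic distance is normalized so that $r$ has distance $\log\frac{1+r}{1-r}$ from $0$. Let $c_0$ be a small absolute constant, and let $C_0$ be large in terms of $c_0$. Put
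\[
Q=C_0K^3,\qquad\gamma=\log Q,\qquad\gamma'=\gamma/(\gamma-1),\qquad\eta=c_0/\log Q .
\]
Implied constants below do not depend on $c_0$ or $C_0$.

\begin{lemma}\label{discs}
There are $d\ge1$ disjoint closed hyperbolic discs, with centres $a_k$ and radii $R_k\ge12\log Q$, with the following properties.
\begin{enumerate}
\item[(a)] $d\lesssim K/\eta$ and $\sum R_k\lesssim c_0^{-2}K\log^2Q$. In particular, $Kd\le Q$ and $\sum R_k\le Q$.
\item[(b)] Every $z$ with $(1-|z|^2)|y(z)|>\eta$ is within distance $R_k-12\log Q+1$ of some $a_k$.
\item[(c)] In a frame with $a_k=0$, called \emph{frame $k$}, write the $k$th disc as $|z|\le r_k=1-\delta_k$. Then $\norm{y(r_k\cdot)}_{\gamma'}\le c_0\delta_k^{-1/\gamma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y^*(\zeta)$ be the supremum of $|y|$ within distance $1$ of the radius to $\zeta\in\TT$. Then $\oint y^*\lesssim K$. Take a maximal $1$-separated subset of the set in (b). The open discs of radius $1/2$ about its points are disjoint. They lie in $\{r\zeta:(1-r)y^*(\zeta)>c\eta\}$, which has hyperbolic area $O(K/\eta)$. So there are $O(K/\eta)$ points. Start with discs of radius $12\log Q$ about these points and about $0$.

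The measure $d\mu=|y|^{\gamma'}(1-|z|^2)^{\gamma'-2}dA$ does not depend on the frame. Integrating the bound $|y(r\zeta)|\le\min\{y^*(\zeta),1/(1-r)\}$ in $r$ gives $\mu(\DD)\lesssim\gamma K$.

Now repeat the following. If two discs meet, replace them by one that contains both and whose radius is at most the sum of their radii. If the discs are disjoint and one violates (c), enlarge it until it satisfies (c) or touches another. While (c) fails, the disc covers new $\mu$-mass at a rate $\gtrsim c_0^2$ per unit radius. The total enlargement is thus $O(\gamma K/c_0^2)$. Every enlargement ends in a merger or in (c), so the process stops. Each initial disc lies in a final one, which gives (b).
\end{proof}

\subsection{The energy}

In frame $k$ put
\[
x_k=Q^{11}\delta_k,\qquad\rho_k=1-x_k,\qquad\rho_k^+=1-Q^{-5}x_k,
\]
and let $\Delta_k\subset\Delta_k^+$ be the discs $|z|<\rho_k$ and $|z|<\rho_k^+$. We have $x_k\le2/Q$ and $\log(1/\delta_k)\le Q$. The $\Delta_k$ cover the set in Lemma \ref{discs}(b). Let $T_k$ be the set of points of $\TT$ at arc distance at least $x_k$ from all the points $\zeta_l=a_l/|a_l|$, $l\ne k$. Let $D_k$ and $D_k^+$ multiply the $i$th Taylor coefficient in frame $k$ by $\rho_k^{2i+1}$ and $(\rho_k^+)^{2i+1}$. For $f\in H^2(\CC^2)$ define
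\[
q(f)=\norm f_2^2-\sum_k\norm{D_kf}_2^2,\qquad q^+(f)=\norm f_2^2-\sum_k\norm{D_k^+f}_2^2 .
\]

\begin{lemma}\label{energy}
Both $q$ and $q^+$ are nonnegative, and the following hold.
\begin{enumerate}
\item[(a)] Let $\nu$ be a positive measure on $\overline\DD$ with $\int|f|^2d\nu\le A\norm f_2^2$ for all $f$, and $\int|e_{a_k}|^2d\nu\le Bx_k$ for all $k$. Then $\int|f|^2d\nu\lesssim(A+BQ^2)q(f)$.
\item[(b)] If $1-|z|\le2x_k$ in frame $k$ for every $k$, then $(1-|z|^2)|f(z)|^2\lesssim Q^2q(f)$.
\item[(c)] In frame $k$, $\int_J|f|^2\lesssim Q^2q(f)$ for arcs $J\subset T_k$ of length at most $x_k$.
\item[(d)] In frame $k$, $\int_{T_k}|f(tz)-f(z)|^2\lesssim q(f)$ for $\rho_k^2\le t\le\rho_k^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $f_k=D_k^2f$, $f_0=f-\sum_{k\ge1}f_k$ and $\epsilon_k=\norm{D_kf}_2^2-\norm{D_k^2f}_2^2$. Expanding $\norm{f_0}_2^2$ gives
\[
q(f)=\norm{f_0}_2^2+\sum_k\epsilon_k-\sum_{k\ne l}\langle f_k,f_l\rangle\qquad(k,l\ge1).
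\]
In frame $k$, the Cauchy--Schwarz inequality gives $\norm{f_k}_\infty^2\le\epsilon_k\sum_i\rho_k^{4i+2}/(1-\rho_k^{4i+2})\lesssim\epsilon_kx_k^{-1}\log(1/x_k)$. So in every frame
\begin{equation}\label{fk}
|f_k|^2\lesssim Q\epsilon_kx_k^{-1}|e_{a_k}|^2\quad\text{on }\overline\DD .
\end{equation}
Since the discs are disjoint, $1-|a_l|\le2\delta_k\delta_l$ in frame $k$. Also $\oint|e_a|\lesssim\sqrt{1-|a|}\log\frac2{1-|a|}$. Hence $|\langle f_k,f_l\rangle|\lesssim Q^{-9}\sqrt{\epsilon_k\epsilon_l}$, and because $d\le Q$,
\begin{equation}\label{qlow}
q(f)\ge\norm{f_0}_2^2+\tfrac12\sum\epsilon_k .
\end{equation}
The same argument applies to $q^+$, with $Q^{-4}$ in place of $Q^{-9}$.

Part (a) follows from (\ref{fk}), (\ref{qlow}) and $|f|^2\le2|f_0|^2+2d\sum_{k\ge1}|f_k|^2$. Part (b) is (a) for a point mass. In frame $k$, for $l\ne k$ and $t\le\rho_k^+$,
\[
\int_{T_k}|e_{a_l}|^2+\oint|e_{a_l}(tz)|^2\lesssim\frac{1-|a_l|}{Q^{-5}x_k}\lesssim Q^{-17}x_l .
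\]
With (a), this gives (c). With (\ref{fk}), it bounds the contribution of $\sum_{l\ne0,k}f_l$ to (d). The contribution of $f_0$ is $O(\norm{f_0}_2^2)$. That of $f_k$ is $O(\epsilon_k)$, because $1-t^i\le1-\rho_k^{4i+2}$.
\end{proof}

Define the energy at level $s$, and the energy above level $s_0$, by
\[
E(s)=\sum_j\tau_jq(\Psi_j),\qquad\Ec(s_0)=\int_{s_0}^\infty E(s)\,\frac{ds}s .
\]

\begin{lemma}\label{small}
$\Ec(s_0)<Q^{-28}$ for every $s_0>0$.
\end{lemma}
\begin{proof}
Since $E(s)\le\sum\sigma_j/s$, the function $\Ec$ is continuous and vanishes at infinity. If the claim fails, there is an $s_0$ with $\Ec:=\Ec(s_0)=Q^{-28}$. From now on $s\ge s_0$, and integrals in $s$ run from $s_0$ to $\infty$.

\emph{Step 1: consequences of small energy.} Apply (\ref{atan}) and (\ref{upsi}), using for each $j$ only the levels with $\kappa_j\le1$. This gives $n_{s_0}(z)\lesssim(1-|z|^2)\int\sum\tau_j|\Psi_j(z)|^2\,ds/s$. By Lemma \ref{energy}(b),
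\begin{equation}\label{n}
n_s(z)\le n_{s_0}(z)\lesssim Q^{-26}\qquad\text{for }z\notin\textstyle\bigcup\Delta_k .
\end{equation}
Similarly, Lemma \ref{level}(e), (\ref{atan}), (\ref{upsi}) and Lemma \ref{energy}(c) show that in frame $k$
\begin{equation}\label{osc}
\text{$U$ oscillates by $O(Q^{-26})$ on arcs in $T_k$ of length at most $x_k$.}
\end{equation}

\emph{Step 2: the subgradient inequality at level $s$.} For $\Delta\subset\DD$ put $I(\Delta)=\re\int_\Delta\tr(YF^*)\,dA$. This does not depend on the frame. It converges absolutely by Lemma \ref{level}(b) and (F3). Let $M_{i+l}$ be the matrix in Lemma \ref{level}(a), so that $\hat F(m)=(m+1)M_m$. In frame $k$,
\[
I(\Delta_k)=\re\sum_m\rho_k^{2m+2}\tr(\hat Y(m)M_m^*)=\re\sum_{j,j'}\tau_j\langle\Psi_{j'},D_k\Psi_j\rangle\langle\Phi_{j'},D_k\Psi_j\rangle\le\sum_j\tau_j\norm{D_k\Psi_j}_2^2 .
\]
Letting the radius tend to $1$ in the same identity gives $I(\DD)=\sum\tau_j$. With $O=\DD\setminus\bigcup\Delta_k^+$, we obtain
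\begin{equation}\label{key}
E(s)\le I(O)+\sum_kI(\Delta_k^+\setminus\Delta_k).
\end{equation}

\emph{Step 3: the outer region.} On $O$ we have $(1-|z|^2)|Y|\le2\eta$, by Lemma \ref{level}(d) and (\ref{n}). Let $d\nu=|Y|\,dA$ on $O$. The number $\int|e_a|^2d\nu$ is the total mass of $\nu$ in a frame with $a=0$. By Lemma \ref{level}(b), it is
\[
\lesssim\int_0^1\min\Bigl\{\frac\eta{1-r},\,K\log\frac2{1-r}\Bigr\}dr\lesssim c_0+Q^{-1},
\]
where we split the integral at $1-r=Q^{-2}$. For $a=a_k$ only $r\ge\rho_k^+$ occurs, so the mass is $O(Q^{-3}x_k)$. Since $|F|\le\sum\tau_j|\Psi_j|^2$, (F3) and Lemma \ref{energy}(a) give
\begin{equation}\label{out}
I(O)\lesssim(c_0+Q^{-1})E(s).
\end{equation}

\emph{Step 4: an annulus as a boundary integral.} In Steps 4--7 we fix $k$, work in frame $k$, and drop the index from $x_k,\delta_k,r_k$. Put $t_0=\rho_k^2$, $t_1=(\rho_k^+)^2$ and
\[
X(z)=\int_{t_0}^{t_1}zF(tz)\,dt,\qquad\Omega=X+X^\natural,\qquad\alpha=\Theta\Omega\Theta^T .
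\]
Comparing Fourier coefficients in Lemma \ref{level}(b) gives $I(\Delta_k^+\setminus\Delta_k)=\frac12\oint\tr(V\Omega^*)$.

Lemma \ref{level}(a) and $\sum_{i+l=m}il=(m+1)m(m-1)/6$ give $F''=6\sum\tau_j\Psi_j'\Psi_j'^T$. By (F1), the supremum norm and the Hankel nuclear norm of $F(t\,\cdot)$ are therefore at most $C\sum_j\tau_j\sum_i(2i+1)t^{2i}|\hat\Psi_j(i)|^2$. Integration in $t$ yields
\begin{equation}\label{b}
\norm\Omega_\infty+\norm{\Gamma_{\bar\Omega}}_*\lesssim b_k(s):=\sum_j\tau_j\bigl(\norm{D_k^+\Psi_j}_2^2-\norm{D_k\Psi_j}_2^2\bigr).
\end{equation}
Since $q^+\ge0$, we have $\sum_kb_k(s)\le E(s)$. So the numbers $B_k=\int b_k\,ds/s$ satisfy $\sum B_k\le\Ec$. Also $X'=t_1F(t_1z)-t_0F(t_0z)$. By Lemma \ref{energy}(b), $\Omega$ has Lipschitz constant $O(Q^7E(s)/x)$.

Let $\psi=\prod_{l\ne k}(1-\chi_l)$, where $0\le\chi_l\le1$ is a rescaled smooth bump that equals $1$ within $2x$ of $\zeta_l$ and vanishes beyond $3x$. Then $\psi$ has Lipschitz constant $O(Q/x)$, the support of $1-\psi$ has length $O(Qx)$, and $\norm{\Gamma_\psi}_*\lesssim Q$. By Lemma \ref{level}(c),
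\begin{equation}\label{split}
\int I(\Delta_k^+\setminus\Delta_k)\frac{ds}s=\frac12\int\!\oint(1-\psi)\tr(V\Omega^*)\frac{ds}s+\re\oint zy\bar\xi,\qquad\xi=\psi\int\alpha\,\frac{ds}s .
\end{equation}

\emph{Step 5: the part facing the other discs.} Apply (F4) with $w=Q^{-9}x=Q^2\delta$. It shows that $(1-\psi)\Omega$ is within $O(Q^{-2}E(s))$ of its Poisson mean at radius $r$. Moving that mean onto $V$ gives
\[
\Bigl|\oint(1-\psi)\tr(V\Omega^*)\Bigr|\lesssim KQ^{-2}E(s)+b_k(s)\oint(1-\psi)|Y(rz)| .
\]
By Lemma \ref{level}(d), (\ref{n}), H\"older's inequality and Lemma \ref{discs}(c), the last mean is at most a constant times
\[
c_0(Qx/\delta)^{1/\gamma}+Q^{-13}\,Qx/\delta\lesssim c_0+Q^{-1}.
\]
Here we used $Q^{1/\gamma}=e$. So the first term on the right of (\ref{split}) is $O(KQ^{-2}\Ec+(c_0+Q^{-1})B_k)$.

\emph{Step 6: near-orthogonality of the levels.} By (\ref{b}), $\norm\xi_\infty\lesssim B_k\le1$. We claim that
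\begin{equation}\label{l2}
\norm\xi_2^2\lesssim x .
\end{equation}
Replace $\Psi_j(tz)$ by $\Psi_j(z)$ in the definition of $X$. By (\ref{pt}) and (\ref{atan}),
\[
\int\alpha\,\frac{ds}s=(t_1-t_0)\sum_j\arctan(\sigma_j/s_0)\,zu_j^2+O\bigl(\sqrt{A_1A_2}+A_2\bigr),
\]
where
\[
A_1(z)=\int\sum_j\tau_j\int_{t_0}^{t_1}|\Psi_j(tz)|^2dt\,\frac{ds}s,\qquad
A_2(z)=\int\sum_j\tau_j\int_{t_0}^{t_1}|\Psi_j(tz)-\Psi_j(z)|^2dt\,\frac{ds}s .
\]
Since $t_1-t_0\le2x$, Lemma \ref{energy}(b),(d) give $A_1\lesssim Q^2\Ec\log Q\le1$ and $\oint\psi A_2\lesssim x$. Multiply the expansion by $\psi\bar\xi$, integrate, and take real parts:
\[
\norm\xi_2^2\lesssim x\sum_j\Bigl|\re\oint\psi\bar\xi zu_j^2\Bigr|+\sqrt x\,\norm\xi_2+x .
\]
By Lemma \ref{level}(c), $\re\oint\psi\bar\xi zu_j^2=\int\re\langle\Gamma_{\psi^2\bar\Omega}\Psi_j,\tilde\Psi_j\rangle\,ds/s$. Both $(\Psi_j)$ and $(\tilde\Psi_j)$ are orthonormal. By (F2) and (\ref{b}), the sum over $j$ is therefore at most
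\[
\int\norm{\Gamma_{\psi^2\bar\Omega}}_*\frac{ds}s\lesssim QB_k\le1 .
\]
This proves (\ref{l2}).

\emph{Step 7: the remaining part.} An arc of length $w=Q^{-9}x$ that meets the support of $\psi$ lies in $T_k$. By (\ref{osc}) and the Lipschitz bounds, $\xi$ oscillates by $O(Q^{-2}\Ec)$ on every arc of that length. Now (F4), Lemma \ref{discs}(c) and (\ref{l2}) give
\begin{align*}
\Bigl|\oint zy\bar\xi\Bigr|&\lesssim KQ^{-2}\Ec+\norm{y(r\cdot)}_{\gamma'}\norm\xi_2^{2/\gamma}\norm\xi_\infty^{1-2/\gamma}\\
&\lesssim KQ^{-2}\Ec+c_0(x/\delta)^{1/\gamma}B_k^{1-2/\gamma}.
\end{align*}

\emph{Step 8: summation.} We have $(x_k/\delta_k)^{1/\gamma}=e^{11}$ and $\sum_kB_k^{1-2/\gamma}\le(d/\Ec)^{2/\gamma}\Ec\le e^{58}\Ec$. Integrate (\ref{key}) in $s$. Use (\ref{out}), (\ref{split}), Steps 5 and 7, and $Kd\le Q$. The result is
\[
\Ec\le C(c_0+Q^{-1})\,\Ec ,
\]
which is false once $c_0$ is small and $C_0$ is large.
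\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $R=\max R_k$, so that $x_k\ge e^{-R}$ for all $k$. Lemma \ref{energy}(a), with $\nu$ the normalized arc length, gives $1=\norm{\Psi_j}_2^2\lesssim Q^2e^Rq(\Psi_j)$ for all $j$ and $s$. By (\ref{atan}) and Lemma \ref{small},
\[
\frac\pi2\,\#\{j:\sigma_j>0\}=\int_0^\infty\sum_j\tau_j\,\frac{ds}s\lesssim Q^2e^R\sup_{s_0>0}\Ec(s_0)\le e^R .
\]
By Lemma \ref{discs}(a), $R\le CK\log^2K$.
\end{proof}

\end{document}
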